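\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Rs}{R_{\rm sec}^{\star}}
\newcommand{\Rup}{R^{\rm up}}

\begin{document}
\title{A Short Proof of the Constant-Factor Guarantee for Radius-Limited
Secure D2D Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure device-to-device (D2D) coded caching, every user has to decode one
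file from its neighbors' broadcasts while the rest of the library stays
hidden from it. Consider \(N\) files and \(K\) users on a cycle, each hearing
\(h=2r\le K-1\) others, with zero-error decoding and perfect secrecy. Fang,
Liu, and Kang constructed a family of memory--load points for this network.
They showed that, for \(N\ge K\) and cache sizes \(M\in[N/h+2,Nh]\), its
convex envelope is within a factor \(15\) of the optimal load. We give a
short, self-contained proof of this guarantee. On the same interval the
proof gives the factor \(11\), and it needs only \(N\ge h\). All the points
come from one ramp code, with no composition of local schemes. The lower
bound applies a known chain-rule inequality to consecutive users and
averages over all demands, with no symmetrization of the code. A single
formula for the number of users then replaces the case analysis of the
original gap proof. The same two bounds recover the exact load \(K/h\) for
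\(M\ge Nh\) and \(N\ge2\).
\end{abstract}

\section{Introduction}

A secure D2D network serves its users without help from the server once the
caches have been filled. The caches must hold enough to generate every
transmission, yet no user may learn anything about a file it did not ask
for. Fang, Liu, and Kang \cite{FLK} studied this problem on a cycle, where a
broadcast travels \(r\) positions in each direction. Their main performance
result places an explicit family of schemes within a factor \(15\) of the
optimum, provided that there are at least as many files as users and the
memory lies in the range covered by the family.

The proof in \cite{FLK} has several stages. The schemes combine an outer
secret sharing with a private coded caching (PCC) scheme at each sender.
This requires a composition lemma, and the last point has its own
construction. The converse symmetrizes the code and aligns
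\(\lfloor N/s\rfloor\) demand vectors across the shifts of a block of \(s\)
users. The two bounds are then compared in four regimes. Three of them end
in polynomial inequalities, and one is divided further according to
\(2r\) modulo \(6\).

We shorten each stage. For the schemes, we count the shares that a user
stores and the shares that it can obtain, and we use one ramp code with these
two thresholds. For the converse, we reveal the caches of a block one at a
time instead of all at once. This forces us to count the broadcasts sent
inside the block as well. In return, the average memory penalty per user is
roughly halved, and no boundary geometry or alignment of demands is needed.
The resulting bound is strong enough that one crude estimate handles the
entire memory interval.

\subsection{Contributions and Main Results}

There are \(N\) files and \(K\ge h+1\) users, where \(h=2r\). The cache size
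\(M\) and the peak sum load \(R\) are measured in files, and \(\Rs(M,r)\) is
the smallest load compatible with decoding and secrecy.

\emph{A one-layer construction.}
Theorem~\ref{thm:ach} obtains all the points of \cite[Th.~2]{FLK}, including
the endpoint \((Nh,K/h)\), from a single scheme.

\emph{A sequential lower bound.}
For \(N\ge2\) and \(1\le s\le K\), Theorem~\ref{thm:conv} states that
\[
\Rs(M,r)\ge\frac{K}{h+s-1}\left(s-\binom s2\frac{M+1}{N}\right).
\]
The case \(s=1\) shows that \(K/h\) is the optimal load for \(M\ge Nh\).

\emph{A factor-\(11\) guarantee.}
Let \(\Rup\) be the lower convex envelope of the achievable points. For
\(N\ge h\), Theorem~\ref{thm:gap} gives
\[
\Rup(M)\le11\,\Rs(M,r),\qquad M\in[N/h+2,Nh].
\]
This contains the factor-\(15\) theorem \cite[Th.~4]{FLK}, which concerns the
same envelope and interval and assumes \(N\ge K\).

These results are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}
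without the general lifting theorem \cite[Th.~1]{FLK} or the block-boundary
converse \cite[Th.~3]{FLK}. Since those two statements have independent
interest, the appendices give brief proofs of them as well. We do not treat
\(M<N/h+2\) in the gap theorem, secrecy against an outside listener, or the
non-secure results of \cite{FLK}.

\subsection{Related Work}

Coded multicast for caching is due to Maddah-Ali and Niesen \cite{MN}, and
its D2D form to Ji, Caire, and Molisch \cite{JCM}. Ravindrakumar
\emph{et al.}\ \cite{RPKP} hid the unrequested files on a shared link by
combining one-time pads with ramp secret sharing \cite{Shamir,BM}. Zewail and
Yener \cite{ZY} did so for fully connected D2D networks, with one ramp code
per file and a keyless last point. Our scheme and its secrecy argument adapt
theirs to the cycle, using the per-sender multicast groups of \cite{FLK}.

The chain-rule inequality behind our converse is the shared-link bound of
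Yu, Maddah-Ali, and Avestimehr \cite[Lemma~2]{YMA}; see also Wang, Saeedi
Bidokhti, and Wigger \cite{WSW}. Our rounding identity parallels
\cite[Eq.~(24)]{YMA}. Converses averaged over independent requests appear in
Wang, Lim, and Gastpar \cite{WLG}. Summation over the rotations of a block is
taken from \cite{FLK}. The independence of one cache from the library is
recorded for a shared link in \cite[Lemma~1]{FLK2}. What we add is the
adaptation of these tools to local broadcasts and the uniform comparison
that it makes possible.

\subsection{The Fully Connected Case}

For \(K=h+1\), the scheme of Section~\ref{sec:ach} is the centralized scheme
of \cite{ZY} up to relabeling. Theorem~\ref{thm:gap} then bounds its gap by
\(11\), in the zero-error model below, whenever \(N\ge K-1\) and
\(N/(K-1)+2\le M\le N(K-1)\).

\section{System Model}
\label{sec:model}

We use the model of \cite{FLK}. Put \([m]=\{1,\ldots,m\}\), and let a set in
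a subscript denote the corresponding tuple. Fix integers \(r\ge1\),
\(h=2r\), and \(K\ge h+1\). User indices are read modulo \(K\), and the \(h\)
neighbors of user \(k\) form the set
\[
\cK_k=\{k\pm1,\ldots,k\pm r\}.
\]
The library consists of independent files \(W_1,\ldots,W_N\), each uniform on
a finite alphabet and of entropy \(F>0\).

A code forms caches \(Z_1,\ldots,Z_K\) from the library and an independent
seed. For each fixed, public demand \(\bd\in[N]^K\), user \(k\) sends a
function \(X_k^{\bd}\) of \(Z_k\). User \(j\) observes
\[
O_j^{\bd}=\bigl(Z_j,\,X_j^{\bd},\,X_{\cK_j}^{\bd}\bigr).
\]
The code achieves \((M,R)\) if, for all \(j\) and \(\bd\),
\begin{gather}
H(Z_j)\le MF,\qquad \sum_{k=1}^K H(X_k^{\bd})\le RF,\label{eq:budget}\\
H(W_{d_j}\mid O_j^{\bd})=0,\label{eq:dec}\\
I(W_{[N]\setminus\{d_j\}};O_j^{\bd})=0.\label{eq:sec}
\end{gather}
The \emph{secure region} is the closure of the set of pairs achieved at some
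file size, and \(\Rs(M,r)\) is the infimum of its loads at memory \(M\).
Running independent codes on separate parts of the files shows that the
region is convex.

\section{Main Results}

\subsection{The Achievable Family}

\begin{theorem}[Achievable points]
\label{thm:ach}
Let \(K\ge h+1\). For each \(u\in[h]\), the pair \((M_u,K/u)\) is achievable,
where
\begin{equation}
\begin{aligned}
M_u&=\frac{Nu}{h-u+1}+1+\frac1u\quad(u<h),\\
M_h&=Nh.
\end{aligned}
\label{eq:points}
\end{equation}
\end{theorem}

These are the PCC-lift points of \cite{FLK}. We denote their lower convex
envelope by \(\Rup(M)\). It is achievable by convexity.

\subsection{Lower Bound and Optimality}

\begin{theorem}[Sequential converse]
\label{thm:conv}
Let \(K\ge h+1\), \(N\ge2\), and \(s\in[K]\). Every pair \((M,R)\) in the
secure region satisfies
\begin{equation}
(h+s-1)\frac RK\ge s-\binom s2\frac{M+1}{N}.
\label{eq:conv}
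\end{equation}
\end{theorem}

\begin{corollary}[Exact load at high memory]
\label{cor:high}
If \(K\ge h+1\) and \(N\ge2\), then \(\Rs(M,r)=K/h\) for all \(M\ge Nh\).
\end{corollary}

\begin{IEEEproof}
Take \(u=h\) in Theorem~\ref{thm:ach} and \(s=1\) in
Theorem~\ref{thm:conv}.
\end{IEEEproof}

\begin{theorem}[Factor-\(11\) guarantee]
\label{thm:gap}
Let \(K\ge h+1\) and \(N\ge h\). For every \(M\in[N/h+2,Nh]\),
\[
\Rs(M,r)\le\Rup(M)\le11\,\Rs(M,r).
\]
\end{theorem}

\section{Secure Delivery from One Ramp Code}
\label{sec:ach}

\subsection{Ramp Sharing}

Let \(z,b\ge1\) and \(L\ge z+b\), and take distinct points
\(\alpha_1,\ldots,\alpha_L\) of a finite field \(\mathbb F\). Write each file
as \(W_n=(W_{n,1},\ldots,W_{n,b})\in\mathbb F^b\). With independent uniform
pads \(U_{n,i}\in\mathbb F\), define the shares of \(W_n\) by
\[
S_n(\ell)=\sum_{i=1}^{z}U_{n,i}\alpha_\ell^{i-1}
+\sum_{i=1}^{b}W_{n,i}\alpha_\ell^{z+i-1},\qquad \ell\in[L].
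\]
Each share has entropy \(F/b\).

\begin{lemma}[Ramp sharing]
\label{lem:ramp}
Any \(z+b\) shares of a file determine it. For \(m\in[N]\) and a set
\(\cA\) of \(z\) labels, let \(\Theta(m,\cA)\) consist of all shares of
\(W_m\) and the shares \(S_n(\ell)\) with \(n\ne m\), \(\ell\in\cA\). Then
\(\Theta(m,\cA)\) is independent of \(W_{[N]\setminus\{m\}}\).
\end{lemma}

\begin{IEEEproof}
The first claim is polynomial interpolation. For the second, fix the files
other than \(W_m\). For \(n\ne m\), the \(z\) listed shares are a translate
of the image of the pads under an invertible Vandermonde matrix. They are
therefore uniform, independent across \(n\), and independent of the shares
of \(W_m\). Hence the law of \(\Theta(m,\cA)\) does not depend on the fixed
values.
\end{IEEEproof}

\subsection{Placement, Delivery, and Secrecy}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Fix \(u\in[h]\) and share the files with
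\[
z=u\binom h{u-1},\qquad b=u\binom hu,\qquad L=K\binom h{u-1}.
\]
Pascal's rule gives \(z+b=(h+1)\binom h{u-1}\le L\). Label the \(L\) shares by
the pairs \((k,\cT)\) with \(\cT\subseteq\cK_k\) and \(|\cT|=u-1\). For every
pair \((k,\cV)\) with \(\cV\subseteq\cK_k\) and \(|\cV|=u\), draw an
independent uniform key \(P(k,\cV)\in\mathbb F\).

\emph{Placement.}
A share or key is stored by the users named in its label: \(k\) and the
members of \(\cT\), or \(k\) and the members of \(\cV\). Each user thus
stores \(\binom h{u-1}+h\binom{h-1}{u-2}=z\) shares of every file and
\(\binom hu+h\binom{h-1}{u-1}=(1+1/u)b\) keys, with \(\binom{h-1}{-1}=0\).
The memory used is
\[
\frac{Nz}{b}+1+\frac1u=\frac{Nu}{h-u+1}+1+\frac1u.
\]

\emph{Delivery.}
For every \(u\)-subset \(\cV\) of \(\cK_k\), user \(k\) sends
\begin{equation}
P(k,\cV)+\sum_{i\in\cV}S_{d_i}(k,\cV\setminus\{i\}),
\label{eq:packet}
\end{equation}
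all of whose terms it stores. The load is \(K\binom hu/b=K/u\). A user
\(j\in\cV\) stores every term except \(S_{d_j}(k,\cV\setminus\{j\})\), and so
obtains that share. Together with its cache, user \(j\) then has every share
\(S_{d_j}(k,\cT)\) with \(k\in\cK_j\cup\{j\}\). There are
\((h+1)\binom h{u-1}=z+b\) of them, so it decodes.

\emph{Secrecy.}
Let \(\cA\) be the set of \(z\) labels stored by user \(j\), and put
\(\Theta=\Theta(d_j,\cA)\). The cache of \(j\), and every packet
\eqref{eq:packet} with \(j\in\{k\}\cup\cV\), are functions of \(\Theta\) and
the keys of \(j\). Every other packet has its own key, which \(j\) does not
store. Those packets and the keys of \(j\) are therefore jointly uniform and
independent of all files and shares. So \(O_j^{\bd}\) is a function of
\(\Theta\) and independent noise, and Lemma~\ref{lem:ramp} gives
\eqref{eq:sec}.

\emph{The last point.}
If \(u=h\), then \(\cV=\cK_k\), and every packet heard by \(j\) has
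\(j\in\{k\}\cup\cV\). No packet needs masking, so we omit the keys. The memory
drops to \(Nz/b=Nh\).
\end{IEEEproof}

\begin{example}
Take \(K=6\), \(h=4\), \(N=4\), and \(u=2\). A file of \(b=12\) symbols is
encoded into \(24\) shares. A user stores \(8\) shares of each file and
\(18\) keys, and it decodes \(12\) further shares of its own file. The network
sends \(36\) symbols, so \((M,R)=(25/6,3)\). This is the point reached with two
layers in \cite[Example~2]{FLK}.
\end{example}

\section{Sequential Converse and the Gap}
\label{sec:conv}

\subsection{Revealing the Caches One at a Time}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Inequality \eqref{eq:conv} is preserved under limits, so it suffices to
consider one code. Let \(x_k\) be the average of \(H(X_k^{\bd})/F\) over all
\(\bd\in[N]^K\). By \eqref{eq:budget}, \(\sum_kx_k\le R\).

We first note that one cache is independent of the library. A demand with
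\(d_1=2\) gives \(I(W_1;Z_1)=0\). Under a demand with \(d_1=1\), the pair
\((Z_1,W_1)\) is a function of \(O_1^{\bd}\), and so is independent of the
other files. By the chain rule,
\begin{equation}
H(W_{[N]}\mid Z_1)=NF.
\label{eq:blind}
\end{equation}

Let \(\cJ=\{1-r,\ldots,s+r\}\setminus\{1\}\), a set of \(h+s-1\) integers. Some
of them may name the same user, which does no harm. Fix \(\bd\), put
\(Y=X_{\cJ}^{\bd}\), and for \(i\in[s]\) put
\[
\Omega_i=(Z_1,\ldots,Z_i,W_{d_1},\ldots,W_{d_{i-1}}).
\]
Every broadcast heard by user \(i\) is in \(Y\) or is a function of \(Z_1\).
Hence \((Y,\Omega_i)\) determines \(W_{d_i}\), and the chain rule gives
\begin{align}
\sum_{k\in\cJ}H(X_k^{\bd})
&\ge I(Y;Z_1,W_{d_1},\ldots,Z_s,W_{d_s})\nonumber\\
&\ge\sum_{i=1}^sI(Y;W_{d_i}\mid\Omega_i)\nonumber\\
&=\sum_{i=1}^sH(W_{d_i}\mid\Omega_i).
\label{eq:chain}
\end{align}
The tuple \(\Omega_i\) does not depend on the choice of \(d_i\). It consists
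of \(Z_1\), another \(i-1\) caches, and \(i-1\) files. Averaging the \(i\)th
term over \(d_i\) and using \eqref{eq:blind} therefore gives
\begin{align*}
\frac1N\sum_{n=1}^NH(W_n\mid\Omega_i)
&\ge\frac1NH(W_{[N]}\mid\Omega_i)\\
&\ge\left(1-(i-1)\frac{M+1}{N}\right)F.
\end{align*}
Thus the average of \eqref{eq:chain} over all demands yields
\[
\sum_{k\in\cJ}x_k\ge s-\binom s2\frac{M+1}{N}.
\]
The same argument applies with any user in the role of user \(1\). In the
sum of these \(K\) inequalities, each \(x_k\) occurs \(h+s-1\) times. Since
\(\sum_kx_k\le R\), this proves \eqref{eq:conv}.
\end{IEEEproof}

\subsection{One Comparison for All Segments}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
The first inequality is achievability, and Corollary~\ref{cor:high} settles
\(M=Nh\). Otherwise \(M_1\le M<M_h\), so \(M_u\le M<M_{u+1}\) for some
\(u\in[h-1]\). Memory sharing between these two points gives
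\(\Rup(M)\le K/u\). We show that \(\Rs(M,r)\ge K/(2u+9)\).

Put
\[
y=\frac{h-u}{u+7/2},\qquad s=\lceil y\rceil\in[K].
\]
By \eqref{eq:points} and \(N\ge h-u\),
\[
M+1\le\frac{N(u+1)}{h-u}+\frac52\le\frac Ny.
\]
Since \(y\le s<y+1\), the right side of \eqref{eq:conv} is at least
\[
s-\frac{s(s-1)}{2y}=\frac{y+1}{2}+\frac{(s-y)(y+1-s)}{2y}\ge\frac{y+1}{2},
\]
while \(h+s-1\le h+y\). The definition of \(y\) gives
\((u+9/2)(y+1)=h+y+9/2\). Consequently,
\[
\Rs(M,r)\ge\frac{K(y+1)}{2(h+y)}\ge\frac{K}{2u+9}.
\]
Hence \(\Rup(M)/\Rs(M,r)\le2+9/u\le11\).
\end{IEEEproof}

\section{Conclusion}

The guarantee of \cite{FLK} follows from one ramp code, one chain-rule
inequality, and one choice of block size. For \(K\ge h+1\), \(N\ge h\), and
\(M\in[N/h+2,Nh]\), this route gives the factor \(11\). More precisely, it
gives \(2+9/u\) between the \(u\)th point and the next, so the constant
\(11\) arises only on the first segment. We have not tried to optimize it.

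\appendices
\section{Lifting an Arbitrary Local Scheme}

This appendix is not used above. It condenses the composition argument of
\cite{FLK}. The idea is theirs, and Lemma~\ref{lem:ramp} takes the place of
their explicit marginalization.

\begin{definition}[Local kernel \cite{FLK}]
Let \(A_1,\ldots,A_N\) be independent and uniform on an alphabet of size
\(a\ge2\). From these files and an independent seed, a kernel forms receiver
caches \(C_1,\ldots,C_h\) and a sender state \(G\) that determines
\(A_{[N]}\). For each \(\mathbf e\in[N]^h\), its broadcast
\(X^{\mathbf e}\) is a function of \(G\). The pair \((C_i,X^{\mathbf e})\)
determines \(A_{e_i}\) and, given \(A_{e_i}\), is independent of the other
files. In units of \(\log_2a\), the entropies of \(C_i\), \(G\), and
\(X^{\mathbf e}\) are at most \(M_{\rm rx}\), \(M_{\rm snd}\), and
\(R_{\rm loc}\).
\end{definition}

\begin{proposition}[{Secure lifting \cite[Th.~1]{FLK}}]
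If \(K\ge h+1\), every local kernel yields the achievable pair
\((M_{\rm rx}+M_{\rm snd}/h,\;KR_{\rm loc}/h)\).
\end{proposition}

\begin{IEEEproof}
Replace the kernel by \(K\) independent parallel copies, which keeps its
parameters. The new alphabet size \(a^K\) is the order of a product of fields
with at least \(2^K\) elements each. Lemma~\ref{lem:ramp} holds over this
product, factor by factor. Share the files with \((z,b,L)=(1,h,K)\).

The shares \(S_1(k),\ldots,S_N(k)\) are independent and uniform. Run the
kernel on them with a fresh seed, with sender \(k\) and receivers \(\cK_k\).
User \(j\) stores its sender state \(G_j\) and its \(h\) receiver caches. A
share has entropy \(F/h\), which gives the stated memory and load. User
\(j\) learns \(S_{d_j}(k)\) for all \(k\in\cK_j\cup\{j\}\), and these \(h+1\)
shares determine its file.

Now condition on all files and shares. The state \(G_j\) and the \(h\)
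cache--broadcast pairs seen by \(j\) use different seeds, so they are
independent. The law of \(G_j\) depends only on the shares with label \(j\).
By kernel secrecy, the law of the pair from sender \(k\) depends only on
\(S_{d_j}(k)\). Hence the conditional law of \(O_j^{\bd}\) depends only on
\(\Theta(d_j,\{j\})\), and Lemma~\ref{lem:ramp} gives \eqref{eq:sec}.
\end{IEEEproof}

\section{The Block-Boundary Bound without Symmetrization}

This appendix is also not used above. It keeps the cut of \cite{FLK} and
replaces the symmetrized code by an average over demands.

\begin{proposition}[{Block-boundary bound \cite[Th.~3]{FLK}}]
Let \(N\ge K\ge h+1\) and \(s\in[K-1]\). Put \(q=\lfloor N/s\rfloor\),
\(\delta=\min\{h,K-s\}\), and \(\eta=\min\{K-s,\max\{r,h+1-s\}\}\). Every
pair in the secure region satisfies
\[
(q\delta-\eta)\frac RK\ge sq-1-(s-1)M.
\]
\end{proposition}

\begin{IEEEproof}
Fix a code, and let \(x_k\) now be the average of \(H(X_k^{\bd})/F\) over the
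demands with distinct entries. The users outside the block \([s]\) form the
arc \(s+1,\ldots,K\). The block hears the first \(r\) and last \(r\) users of
this arc, a set \(\cD\) of size \(\delta\). User \(1\) hears the first
\(\max\{r+1-s,0\}\) and the last \(r\), a set \(\cE\subseteq\cD\) of size
\(\eta\).

Choose demands \(\bd^1,\ldots,\bd^q\), each with distinct entries, under
which the block requests \(sq\) different files in total. These files are
determined by \(Z_{[s]}\) and \(X_{\cD}^{\bd^1},\ldots,X_{\cD}^{\bd^q}\). By
\eqref{eq:sec}, \(sq-1\) of them are jointly independent of
\((Z_1,X_{\cE}^{\bd^1})\). The remaining caches and broadcasts must therefore
have total entropy at least \((sq-1)F\).

This stays true when one permutation of the file indices is applied to all
\(q\) demands. A uniform permutation makes each demand uniform among those
with distinct entries, so
\[
sq-1\le(s-1)M+q\sum_{k\in\cD}x_k-\sum_{k\in\cE}x_k.
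\]
Add this inequality over the \(K\) rotations of the block, and use
\(q\delta\ge\eta\) and \(\sum_kx_k\le R\). The result passes to the closure.
\end{IEEEproof}

\begin{thebibliography}{11}

\bibitem{FLK}
H.~Fang, N.~Liu, and W.~Kang, ``Secure D2D coded caching under
radius-limited connectivity via lifting,'' arXiv:2610.05065, 2026.

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{JCM}
M.~Ji, G.~Caire, and A.~F. Molisch, ``Fundamental limits of caching in
wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2,
2016.

\bibitem{RPKP}
V.~Ravindrakumar, P.~Panda, N.~Karamchandani, and V.~M. Prabhakaran,
``Private coded caching,'' \emph{IEEE Trans. Inf. Forensics Security},
vol.~13, no.~3, 2018.

\bibitem{Shamir}
A.~Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, no.~11,
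1979.

\bibitem{BM}
G.~R. Blakley and C.~Meadows, ``Security of ramp schemes,'' in
\emph{Proc. CRYPTO}, 1984.

\bibitem{ZY}
A.~A. Zewail and A.~Yener, ``Device-to-device secure coded caching,''
\emph{IEEE Trans. Inf. Forensics Security}, vol.~15, 2020; arXiv:1809.06844.

\bibitem{YMA}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the
rate-memory tradeoff in cache networks within a factor of 2,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019; arXiv:1702.04563.

\bibitem{WSW}
C.-Y. Wang, S.~Saeedi Bidokhti, and M.~Wigger, ``Improved converses and gap
results for coded caching,'' arXiv:1702.04834, 2017.

\bibitem{WLG}
C.-Y. Wang, S.~H. Lim, and M.~Gastpar, ``A new converse bound for coded
caching,'' arXiv:1601.05690, 2016.

\bibitem{FLK2}
H.~Fang, N.~Liu, and W.~Kang, ``Order-optimal coded caching with file and
demand privacy,'' arXiv:2610.06998, 2026.

\end{thebibliography}
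\end{document}
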